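# The Limit of Hierarchical Aggregation in Memory-Constrained Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhao save memory in adversarial bandits by arranging the arms in a $D$-level hierarchy and keeping only aggregated statistics of the groups not being played. Their regret has order $T^{1-1/(2D)}$. We show that the best order attainable on this principle is $T^{1-1/(D+1)}$, up to logarithmic factors. The lower bound allows unlimited memory, arbitrary aggregated statistics, and any adaptive schedule. The matching policy uses essentially the original amount of memory, with random epochs of many lengths. With the original fixed epochs, no choice of learning routines improves the original order. For two levels and $K$ arms, the optimal regret is $T^{2/3}K^{1/3}$ up to logarithmic factors.

## I. Introduction

The multi-armed bandit problem, which goes back to Thompson [1], asks a player to choose among $K$ arms for $T$ steps while seeing only the rewards of its own choices. In the adversarial version, the rewards follow no statistical model and the player is compared with the best single arm. The EXP3 algorithm attains the optimal regret $\tilde O(\sqrt{KT})$ by keeping one statistic per arm [2]. Throughout, a tilde hides logarithmic factors, with the depth $D$ held fixed.

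Xu and Zhao [3] introduced memory constraints into this problem. Their HLMC framework uses $O(DK^{1/D})$ words and has regret $\tilde O(T^{1-1/(2D)}K^{1/(2D)})$. It rests on two design decisions. The first is *aggregation*: the arms form a fixed tree of groups, and once the player leaves a group, it retains only a summary of the group as a whole. The second is a *timetable* of nested epochs of fixed lengths.

They ask whether the resulting tradeoff is optimal, and whether fixing the groups in advance is a handicap. Policies of a different kind are now known to do much better (Sec. I-B). This leaves open how much of the loss is forced by the hierarchy. We determine the answer, as an order in $T$, at every depth.

### A. Main Results

We call a policy *aggregating* if it does not carry the names of a group's members from one visit to the next. It may remember everything else. The formal definition is in Sec. II.

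1. Every aggregating policy has regret at least $T^{1-1/(D+1)}/(16D\,8^D)$ on some reward sequence (Theorem 3).
2. There is an aggregating policy with $2DK^{1/D}+O(\log T)$ words of memory and regret $\tilde O(T^{1-1/(D+1)}K^{1/(D+1)})$ (Theorem 1).
3. For $D=2$, this dependence on $K$ is also optimal (Theorem 4).
4. On the timetable of HLMC, the order $T^{1-1/(2D)}K^{1/(2D)}$ cannot be improved by any plug-in routines (Theorem 2).

Thus the exponents $3/4,\,5/6,\,7/8,\dots$ of [3] can be lowered to $2/3,\,3/4,\,4/5,\dots$ and no further.

The results are easiest to compare through the time needed to reach average regret $\epsilon$. Each additional level of HLMC multiplies this time by $\epsilon^{-2}$. One factor $\epsilon^{-1}$ is the unavoidable price of aggregation. The other comes from the timetable and can be removed.

### B. Related Work

Memory bounds under full information were studied by Srinivas et al. [4] and by Peng and Rubinstein [5]. With bandit feedback and polylogarithmic memory, Braverman et al. [6] obtained regret $\tilde O(KT^{2/3})$, Brukhim et al. [7] obtained $\tilde O(K^{1/3}T^{2/3})$, and Xing et al. [8] report the optimal $\tilde O(\sqrt{KT})$. These policies keep pools of individually named arms. Viewed only as a memory-regret bound, Theorem 1 does not improve on [8]; its role is to show that our lower bound is exact. That lower bound shows, in turn, that no aggregating policy with $D\ge2$ can match [8], whatever its memory. To our knowledge, [3] was the best upper bound for aggregating policies, and no lower bound beyond $\sqrt{KT}$ was known.

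Leaving a group resembles paying a switching cost. For switching costs, fixed epochs [9] already give the optimal order $T^{2/3}$ [10], and this order persists for movement costs on a fixed finite tree [11]. Our setting differs in both respects: fixed epochs are suboptimal, and the exponent grows with the depth. Hou [12] obtains regret $T^{D/(D+1)}$ for a tree of distributed learners. Those learners keep their statistics permanently, so that result does not apply here.

Our policy borrows three ideas. Estimating an expensive quantity through a telescoping sum of cheaper ones is multilevel Monte Carlo [13]. Log-barrier mirror descent, and the cancellation of an error by a negative regret term, appear in [14], [15]. The fact that betting on a running sum earns its square is familiar from unconstrained online learning [16].

## II. Problem Formulation

There are $K=N^D$ arms, with $N\ge2$ and $D\ge1$. An oblivious adversary fixes rewards $r_{i,t}\in[0,1]$. At time $t$, the player chooses arm $i_t$ and observes $r_{i_t,t}$. Its weak regret is
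$$R_{\rm w}(T)=\max_i\sum_{t=1}^T r_{i,t}-\sum_{t=1}^T r_{i_t,t}.$$
The shifting regret $R_{\rm s}(T,V)$ instead uses the best arm sequence with at most $V$ constant pieces. As in [3], each stored number occupies one word.

The arms are the leaves of a complete $N$-ary tree. We identify each node with the *group* of arms below it. Arms have height $0$ and the root has height $D$. A group is *entered* at time $t$ if it contains $i_t$, and either $t=1$ or it does not contain $i_{t-1}$.

**The relabeling game.** Whenever a group of positive height is entered, its children receive the labels $1,\dots,N$ in a fresh, hidden, uniformly random order. The labels stay fixed until the group is left. At time $t$, the player names labels $(\ell_{D,t},\dots,\ell_{1,t})$ and plays the arm reached from the root by following label $\ell_{h,t}$ at height $h$. It may use the clock, randomization, and the complete history of its labels and rewards.

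**Definition.** A bandit policy is *aggregating* if some player of the relabeling game produces the same distribution of arm sequences on every reward sequence.

Such a policy may store a full transcript of every visit to a group. It can therefore compute any summary of a visit that treats the group's children symmetrically. It is only denied the correspondence between the labels used on different visits.

HLMC with EXP3, EXP3.P, or EXP3.S is aggregating. These routines treat their options symmetrically, and they start from uniform weights whenever their group is entered.

For a function $f$ of time, $f(I)$ denotes its average over the interval $I$. In particular, $r_i(I)$ is the average reward of arm $i$. An interval of length $\Delta$ is *aligned* if it ends at a multiple of $\Delta$.

## III. Hierarchical Learning with Random Epochs

In HLMC, an epoch yields one observation of constant variance, so a routine needs about $N/\epsilon^2$ epochs to reach accuracy $\epsilon$. Our policy, HLRE, replaces each epoch by a *duel* between two children. A duel estimates the difference between their values. It also earns, beyond the mean of the two values, a bonus proportional to the second moment of its own estimate. This bonus cancels the variance term in the regret, and about $N/\epsilon$ duels then suffice.

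### A. The Routine of a Group

For each group $v$ of height $h$ and each $k\ge0$, we define a routine $A_k(v)$ with target accuracy about $4^{-k}$. One run occupies an aligned interval of length
$$\Delta_{h,k}=N^h4^{(h+1)(k+h)}.$$
On a longer interval, the routine restarts after each run. Note that
$$\Delta_{h,k+1}=4^{h+1}\Delta_{h,k},\qquad \Delta_{h,k}=N4^k\Delta_{h-1,k+2}.\tag{1}$$

If $v$ is an arm, $A_k(v)$ simply plays it. Otherwise it is given by Algorithm 1, where
$$\eta_k=\frac1{96k+624},\qquad B(q,p)=\sum_{j=1}^N\Big(\frac{q_j}{p_j}-1-\ln\frac{q_j}{p_j}\Big).$$

**Algorithm 1: $A_k(v)$, for height $h\ge1$.**

1. Let $p$ be uniform on the children of $v$. Divide the run into $N4^k$ *stages*. Each stage consists of $4^h$ intervals of length $\Delta_{h-1,k+1}$.
2. In each stage, choose one interval uniformly as the *sample*. On every interval, draw $u,u'$ independently from $p$ and play $\mathrm{Duel}_k(u,u')$.
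3. At the end of the stage, toss a coin with success probability $1/3$. On success, take the first child $u$ and the output $(Z,U)$ of the sampled duel. With $Y=Z-U$, replace $p$ by the distribution $q$ that maximizes
$$\eta_kYq_u/p_u-B(q,p).$$

HLRE runs $A_k(\text{root})$ with the largest $k$ such that $\Delta_{D,k}\le T$. If there is no such $k$, it repeats one fixed sequence of labels.

### B. Comparison Within a Group

The next procedure interleaves two routines $A,A'$ over $n$ equal *rounds*. We use it in two cases.

- **Case (i).** The routines play two fixed sibling arms. A round is one step.
- **Case (ii).** The routines are $A_k(v)$ and $A_{k-1}(v)$ for the same group $v$ of height $h\ge1$, and the interval is one run of $A_k(v)$. A round has length $\Delta_{h-1,k+1}$. It is one duel of $A_k(v)$ and one stage of $A_{k-1}(v)$. By (1), $n\ge4^k$.

**Algorithm 2: $\mathrm{Compare}(A,A')$.**

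1. Independently, each round $s$ is *owned by $A$*, *owned by $A'$*, or *free*, with probability $1/3$ each.
2. In an owned round, the owner plays and obtains average reward $y_s$. Set $z_s=3y_s$ if the owner is $A$, and $z_s=-3y_s$ if it is $A'$.
3. In a free round, set $z_s=0$. Let $A$ play with probability $\frac12+\frac1{6n}\sum_{s'<s}z_{s'}$, and let $A'$ play otherwise.
4. Return $W=\frac1n\sum_sz_s$.

In case (ii), each routine keeps its own weights and follows its own timetable, whether or not it is playing. The coin in Step 3 of Algorithm 1 is declared a success exactly when the sampled duel lies in a round owned by that routine.

### C. Duel Between Two Groups

Let $u,u'$ be children of the same group, possibly equal, of height $h$. Their duel occupies an aligned interval of length $\Delta_{h,k+1}$.

**Algorithm 3: $\mathrm{Duel}_k(u,u')$.**

1. If $h=0$, run Compare on the two arms and return $(W,0)$.
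2. If $h\ge1$ and $k=0$, choose $A_0(u)$ or $A_0(u')$ by a fair coin and play it, obtaining average reward $y$. Return $(2y,0)$ or $(-2y,0)$, respectively.
3. Otherwise, divide the interval into $n=4^h$ *quartets*, each made of four slots of length $\Delta_{h,k}$. In quartet $s$, assign these tasks to the slots in a fresh uniformly random order:
   - (a) Run $\mathrm{Duel}_{k-1}(u,u')$, with output $(Z_s,U_s)$.
   - (b) Run $\mathrm{Compare}(A_k(u),A_{k-1}(u))$, with output $W_s$.
   - (c) Run $\mathrm{Compare}(A_k(u'),A_{k-1}(u'))$, with output $W'_s$.
   - (d) Run $A_k(u)$ with probability $\frac12+\frac1{6(2k+1)n}\sum_{s'<s}z_{s'}$, and $A_k(u')$ otherwise.

   After the quartet, set $z_s=Z_s+W_s-W'_s$. At the end, return
$$Z=\frac1n\sum_sz_s,\qquad U=\frac1n\sum_s\Big(\frac{U_s}4+\frac{W_s-W'_s}2\Big).$$

Only one slot in four is subdivided further, so the changes of group cluster on a random Cantor-like set of times. Routines of accuracy $4^{-j}$ take a fraction $O(4^{j-k})$ of the duel. Every scale therefore contributes about $4^{-k}$ to the average regret.

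The definitions are well founded, by induction on the height and then on $k$.

## IV. Memory Complexity and Regret Performance

**Theorem 1.** *HLRE is aggregating and uses $2DK^{1/D}+O(\log T)$ words of memory. For $T\ge4$ and every reward sequence,*
$$\mathbb E[R_{\rm w}(T)]\le1000\,(3\ln T)^{D+1}\,T^{1-\frac1{D+1}}K^{\frac1{D+1}}.$$

Fix the rewards and extend them by zeros after time $T$. Let $f_{v,k}(t)$ be the expected reward at time $t$ of $A_k(v)$ running alone. A duel mixes several accuracies, and the value it realizes in a group is described by
$$g_{v,0}=f_{v,0},\qquad g_{v,k}=\tfrac14g_{v,k-1}+\tfrac14f_{v,k-1}+\tfrac12f_{v,k}.\tag{2}$$
These functions are deterministic and take values in $[0,1]$. For an arm, they all equal its reward.

In the next two lemmas, $y$ is the average reward that the procedure collects on its interval $I$.

**Lemma 1.** *Let $f,f'$ be the expected reward functions of $A,A'$ running alone. In both cases of Compare, $|W|\le3$, $\mathbb EW=f(I)-f'(I)$, and*
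$$\mathbb Ey\ge\frac{f(I)+f'(I)}2+\frac{\mathbb EW^2}{36}-\frac1{6n}.$$

*Proof.* See Appendix A.

**Lemma 2.** *Let $c_k=(k+1)4^{-k}/12$. The output of $\mathrm{Duel}_k(u,u')$ satisfies $|Z|\le3(2k+1)$, $|U|\le4$, and*
$$\mathbb EZ=f_{u,k}(I)-f_{u',k}(I),\qquad \mathbb E[Z-U]=g_{u,k}(I)-g_{u',k}(I).$$
*Moreover,*
$$\mathbb Ey\ge\frac{g_{u,k}(I)+g_{u',k}(I)}2+\frac{\mathbb EZ^2}{48(2k+1)}+\frac{\mathbb EU^2}{576}-c_k.\tag{3}$$

*Proof.* See Appendix B.

The estimates need not have small variance. Inequality (3) says that any rewards that make them noisy also pay the player for the noise. This leads to the following guarantee.

**Lemma 3.** *Put $\phi_0(k)=0$, and $\phi_h(k)=1000\cdot2^h(k+1)^{h+1}$ for $h\ge1$. For every group $v$ of height $h$, arm $i\in v$, and aligned interval $I$ of length $\Delta_{h,k}$,*
$$r_i(I)-f_{v,k}(I)\le\phi_h(k)\,4^{-k}.$$

*Proof.* See Appendix C.

*Proof of Theorem 1.* Each run of a routine and each comparison stays inside one group. Each duel stays inside the parent of its two groups. Hence the labels a procedure uses remain valid while it lasts. Every routine starts from uniform weights and treats the children symmetrically, so relabeling does not change the distribution of play. Thus HLRE is aggregating.

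At each height, at most two routines are alive, with $N+O(1)$ words each. Duels are never interrupted, so each height has one stack of at most $k+1$ nested duels, with $O(1)$ words each. Since $\Delta_{D,k}\le T$,
$$k+1\le\frac{\ln T}{(D+1)\ln4}.\tag{4}$$
The memory bound follows.

Complete runs of total length at most $2T$ cover the horizon, and the appended zeros do not change the regret. By Lemma 3, the expected regret is at most $2T\phi_D(k)4^{-k}$. Since $\Delta_{D,k+1}>T$, we have $4^{-k}\le4^{D+1}(K/T)^{1/(D+1)}$. Therefore
$$\mathbb E[R_{\rm w}(T)]\le1000\,\big(8(k+1)\big)^{D+1}\,T\,(K/T)^{1/(D+1)},$$
and (4) gives $8(k+1)\le3\ln T$.

Finally, if $T<\Delta_{D,0}$, then $4^D(K/T)^{1/(D+1)}>1$ and the claimed bound exceeds $T$. ∎

## V. Lower Bounds on Regret

### A. Fixed Epochs

We first record that the timetable had to change. Consider HLMC with $T=S_1\cdots S_D$. The routine at level $d$ makes $S_d$ selections, one per level-$d$ epoch, and then restarts with empty memory.

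**Theorem 2.** *For any $S_1,\dots,S_D$ and any choice of a routine at each level, some reward sequence gives*
$$\mathbb E[R_{\rm w}(T)]\ge\tfrac1{20}\min\big\{T,\ T^{1-\frac1{2D}}K^{\frac1{2D}}\big\}.$$

*Proof.* We use the classical bound [2, Theorem 5.1 and its proof]. For every policy with $N$ arms and $S$ steps, there are Bernoulli arms on which its expected reward falls short of that of the best arm by at least $\frac1{20}\min\{S,\sqrt{NS}\}$.

Choose $d$ with $S_d\le T^{1/D}$, and take such Bernoulli arms for the level-$d$ routine. Let the reward of an arm depend only on the $d$-th digit of its path. Draw these rewards once per level-$d$ epoch and hold them constant within it. Every run of the routine then faces the same hard instance. The regret per step is at least $\frac1{20}\min\{1,\sqrt{N/S_d}\}$, and $N/S_d\ge(K/T)^{1/D}$. ∎

### B. All Aggregating Policies

**Theorem 3.** *For every $N\ge2$, $D\ge1$, $T\ge1$, and every aggregating policy, some reward sequence gives*
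$$\mathbb E[R_{\rm w}(T)]\ge\frac{T^{1-\frac1{D+1}}}{16D\,8^D}.$$

In the hard instance, a good child shows itself only during rare bursts. A player who has forgotten which child is good must either miss the next burst or keep changing children. The second choice makes it forget at the level below.

Put
$$n=\lfloor T^{1/(D+1)}\rfloor,\qquad T_0=n^{D+1},\qquad\theta=2^{-D-3},\qquad\epsilon=\theta/n.$$
All rewards after time $T_0$ are zero. An *$h$-block* is an aligned interval of length $n^h$ in $[1,T_0]$.

In every group of positive height, mark one child independently and uniformly. Let $m_h(i)=1$ if the path to arm $i$ takes the marked child of its height-$h$ group, and $m_h(i)=0$ otherwise. For $t\le T_0$, define
$$r_{i,t}=\frac1D\Big(X_{i,t}+\sum_{h=2}^Dm_h(i)\,b_{h,t}\Big).$$
Here $X_{i,t}$ is Bernoulli with mean $\frac12+\epsilon m_1(i)$. The burst indicator $b_{h,t}$ is constant on each $h$-block and equals $1$ there with probability $\epsilon$. Given the marks, all these draws are independent.

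Let $\gamma_{h,t}$ be the label of the marked child in the height-$h$ group played at time $t$. It is drawn afresh, uniformly, at time $1$ and whenever the player changes a label at a height above $h$. Otherwise it stays fixed. Define
$$\rho_1=\frac1{T_0}\sum_{t\le T_0}\mathbb P(\ell_{1,t}\ne\gamma_{1,t}),\qquad 
\rho_h=\frac1{\epsilon T_0}\sum_{t\le T_0}\mathbb E\big[b_{h,t}\,\mathbb I(\ell_{h,t}\ne\gamma_{h,t})\big]\quad(h\ge2).$$
Comparing with the arm whose whole path is marked gives
$$\mathbb E[R_{\rm w}(T)]\ge\frac{\epsilon T_0}D\sum_{h=1}^D\rho_h.\tag{5}$$

Call an $h$-block *broken* if the player's labels at heights $h$ and above are not all constant on it. For an $(h+1)$-block $J$, let $E_J$ be the event that the preceding $(h+1)$-block is broken. For the first block, let $E_J$ be the sure event. Let $Q_h$ be the average of $\mathbb P(E_J)$ over all $(h+1)$-blocks. It measures how often the player has recently lost the label $\gamma_h$. There is only one $(D+1)$-block, so $Q_D=1$.

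**Lemma 4.** *We have $Q_1\le2\rho_1+4\theta$, and $Q_h\le2Q_{h-1}+2\rho_h+2\theta$ for $2\le h\le D$.*

*Proof.* See Appendix D.

*Proof of Theorem 3.* Iterating Lemma 4 gives
$$1=Q_D\le\sum_{h=1}^D2^{D-h}(2\rho_h+4\theta)\le2^D\sum_{h=1}^D\rho_h+\frac12.$$
Hence $\sum_h\rho_h\ge2^{-D-1}$. By (5), the expected regret is at least $n^D/(16D\,4^D)$, and $n\ge T^{1/(D+1)}/2$. The rewards were drawn independently of the player, so some fixed sequence attains the bound. ∎

**Corollary 1.** *For $1\le V\le T$, every aggregating policy has, on some reward sequence,*
$$\mathbb E[R_{\rm s}(T,V)]\ge\frac{V\lfloor T/V\rfloor^{1-\frac1{D+1}}}{16D\,8^D}.$$

*Proof.* Concatenate $V$ independent copies of the instance, each with new marks. Apply the preceding proof to each copy, conditionally on the past. ∎

### C. Dependence on the Number of Arms in the Two-Level Case

**Theorem 4.** *Let $D=2$, and let $T$ be at least a sufficiently large constant multiple of $K$. The minimax expected weak regret of aggregating policies is $\tilde\Theta(T^{2/3}K^{1/3})$.*

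We use a result of Dekel et al. [10, Sec. 5]. Suppose there are $N$ actions, each switch costs $c$, and $T$ is at least a sufficiently large constant multiple of $cN$. Then every bandit player has expected regret plus switching cost $\tilde\Omega((cN)^{1/3}T^{2/3})$ on some oblivious sequence with rewards in $[0,1]$.

*Proof of Theorem 4.* The upper bound is Theorem 1. For the lower bound, take rewards $x_{j,t}$ for $N$ actions. Give one designated arm of group $j$ the reward $(1+x_{j,t})/2$, and give its other arms zero.

Simulate an aggregating policy, including the relabelings. When it *hits* the designated arm of group $j$, play action $j$. When it *misses*, repeat the previous action, starting from an arbitrary one. This defines a bandit player for $x$.

Let $R$ be that player's regret without switching costs. Let $M$ be the number of misses, and let $H$ be the number of group visits that contain a hit. The player switches at most $H$ times, and $R_{\rm w}(T)\ge(R+M)/2$.

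Condition on the history before a visit and on the policy's internal randomness. Suppose it would try $m\le N$ distinct labels during the visit if it saw only zeros. The designated label is uniform, so a hit has probability $m/N$. The expected number of misses is at least
$$\sum_{j=1}^m\Big(1-\frac jN\Big)\ge\frac{N-1}2\cdot\frac mN.$$
Summing over visits gives $\mathbb EM\ge c\,\mathbb EH$ with $c=(N-1)/2$. Thus $\mathbb E[R_{\rm w}(T)]\ge\frac12\mathbb E[R+cH]$. The cited result finishes the proof, since $K/4\le cN\le K/2$. ∎

## VI. Conclusions and Discussions

For a fixed $D$-level hierarchy with aggregated statistics, the optimal weak regret has order $T^{1-1/(D+1)}$ up to logarithmic factors. The larger order of HLMC is exact for its timetable and is removed by random epochs. The remaining gap to $\sqrt T$ comes from losing the names of a group's members between visits, and no amount of memory for summaries closes it.

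Several questions remain open. For $D\ge3$, our bounds match in $T$ but not in $K$. They also differ by factors exponential in $D$, so they are not sharp when the depth grows with the horizon. We have not proved an upper bound matching Corollary 1, nor a high-probability version of Theorem 1.

## Appendix A: Proof of Lemma 1

Let $a_s$ and $a'_s$ be the conditional expected average rewards in round $s$, given the past, if $A$ or $A'$ plays it. They do not depend on whether the round is owned or free.

We first check that
$$\frac1n\sum_s\mathbb Ea_s=f(I),\qquad\frac1n\sum_s\mathbb Ea'_s=f'(I).$$
This is immediate in case (i). In case (ii), $a_s$ and $a'_s$ depend only on $s$ and on the current weights of the respective routine. Condition on the past at the start of a stage of either routine. Its sampled interval is uniform, and the round containing that interval is owned by the routine with probability $1/3$, independently. In that event, the sampled duel is played afresh from the current weights. The weights of each routine therefore have the same law as when it runs alone, which proves the claim.

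Now $|z_s|\le3$ and $\mathbb E[z_s\mid\text{past}]=a_s-a'_s$. This gives the statements about $W$ and shows that the probability in Step 3 lies in $[0,1]$.

The conditional expected reward of round $s$ is
$$\frac{a_s+a'_s}2+\frac{a_s-a'_s}{18n}\sum_{s'<s}z_{s'}.$$
Averaging over $s$ and using $2\sum_{s'<s}z_{s'}z_s=n^2W^2-\sum_sz_s^2$, we obtain
$$\mathbb Ey=\frac{f(I)+f'(I)}2+\frac1{36}\,\mathbb E\Big[W^2-\frac1{n^2}\sum_sz_s^2\Big].$$
Finally, $\mathbb Ez_s^2\le9\cdot\frac23=6$. ∎

## Appendix B: Proof of Lemma 2

For $h=0$, apply Lemma 1 with $n=4^{k+1}$. For $h\ge1$ and $k=0$, the estimate $Z$ is unbiased and the expected reward is the mean of the two values. Inequality (3) holds because $Z^2/48\le1/12=c_0$.

Let $h,k\ge1$, and assume the lemma for $k-1$. Write
$$\delta f_k=f_{u,k}-f_{u',k},\qquad \bar f_k=\tfrac12(f_{u,k}+f_{u',k}),$$
and define $\delta g_k$ and $\bar g_k$ in the same way.

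*Ranges.* We have $|z_s|\le3(2k-1)+6=3(2k+1)$. This bounds $|Z|$ and shows that task (d) uses a valid probability. Also $|U|\le1+3=4$.

*Means.* Each task occupies a uniformly random slot of its quartet $I_s$. By the induction hypothesis and Lemma 1,
$$\mathbb E[z_s\mid\text{earlier quartets}]=\delta f_{k-1}(I_s)+(\delta f_k-\delta f_{k-1})(I_s)=\delta f_k(I_s).\tag{6}$$
Thus $\mathbb EZ=\delta f_k(I)$. Similarly, using (2),
$$\mathbb EU=\tfrac14(\delta f_{k-1}-\delta g_{k-1})(I)+\tfrac12(\delta f_k-\delta f_{k-1})(I)=(\delta f_k-\delta g_k)(I).$$

*Reward.* Each slot has weight $1/(4n)$ in $y$. Apply the induction hypothesis to task (a) and Lemma 1 to tasks (b) and (c). The resulting lower bound on $\mathbb Ey$ has four parts.

First, the value terms, counting task (d) as if its coin were fair, sum to
$$\tfrac14\big(\bar g_{k-1}+\bar f_k+\bar f_{k-1}+\bar f_k\big)(I)=\bar g_k(I).$$

Second, the error terms subtract at most
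$$\tfrac14\big(c_{k-1}+2\cdot4^{-k}/6\big)=c_k.$$

Third, by (6), the bias of the coin in task (d) contributes
$$\frac{1}{24(2k+1)n^2}\,\mathbb E\sum_{s'<s}z_{s'}z_s=\frac{\mathbb EZ^2}{48(2k+1)}-\frac1{n^2}\sum_s\frac{\mathbb Ez_s^2}{48(2k+1)}.\tag{7}$$

Fourth, the quadratic bonuses of tasks (a)–(c) contribute
$$\frac1{4n}\sum_s\mathbb E\Big[\frac{Z_s^2}{48(2k-1)}+\frac{U_s^2}{576}+\frac{W_s^2+W_s'^2}{36}\Big].\tag{8}$$

By the Cauchy–Schwarz inequality,
$$\frac{z_s^2}{2k+1}\le\frac{Z_s^2}{2k-1}+W_s^2+W_s'^2.$$
Since $n=4^h\ge4$, we have $1/n^2\le1/(4n)$. Hence (8) covers the negative term in (7). Because $\frac1{36}-\frac1{48}=\frac1{144}$, what remains of (8) is at least
$$\frac1{576\,n}\sum_s\mathbb E\Big[\frac{U_s^2}4+W_s^2+W_s'^2\Big]\ge\frac{\mathbb EU^2}{576}.$$
The last step uses $(a+b+c)^2\le3(a^2+b^2+c^2)$ on each summand of $U$, followed by convexity. Adding the four parts proves (3). ∎

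## Appendix C: Proof of Lemma 3

We use induction on $h$. The case $h=0$ is trivial. Let $h\ge1$, and write $\eta=\eta_k$ and $S=N4^k$.

For stage $s$, let $p_s$ be the weights and $\xi_s\in\{0,1\}$ the coin. Let $u_s$ be the first child of the sampled duel and $Y_s$ its value of $Z-U$. Let $G_s$ be the vector whose entry for child $u$ is the average of $g_{u,k}$ over the stage.

*Reward of a stage.* Since $1/\eta=48(2k+1)+576$, the Cauchy–Schwarz inequality gives
$$\eta(Z-U)^2\le\frac{Z^2}{48(2k+1)}+\frac{U^2}{576}.$$
The sampled duel is uniform within the stage. By Lemma 2, the average reward $y_s$ of the stage satisfies
$$\mathbb Ey_s\ge\mathbb E\langle p_s,G_s\rangle+\eta\,\mathbb EY_s^2-c_k.\tag{9}$$

*The update.* Let $\hat G_s$ have the entry $Y_s/p_{s,u_s}$ at $u_s$ and zeros elsewhere. By Lemma 2, its conditional mean is $G_s-\langle p_s,G_s\rangle\mathbf 1$.

Suppose $\xi_s=1$. For any positive distribution $q$, first-order optimality of $p_{s+1}$ gives
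$$\eta\langle q-p_{s+1},\hat G_s\rangle\le B(q,p_s)-B(q,p_{s+1})-B(p_{s+1},p_s).$$
Put $a=\eta Y_s$. Then $|a|\le\eta(6k+7)\le\frac12$, so
$$\eta\langle p_{s+1}-p_s,\hat G_s\rangle-B(p_{s+1},p_s)\le\sup_{x>0}\big[(a-1)(x-1)+\ln x\big]=-a-\ln(1-a)\le a^2.$$
Add these two inequalities and sum over the stages with $\xi_s=1$. Each coin has mean $1/3$ and is independent of the play up to the end of its stage. Taking expectations gives
$$\mathbb E\sum_s\langle q-p_s,G_s\rangle\le\frac{3B(q,p_1)}\eta+\eta\sum_s\mathbb EY_s^2.\tag{10}$$

Let $u^*$ be the child containing arm $i$. Take $q=(1-4^{-k})\mathbf e_{u^*}+4^{-k}p_1$, where $\mathbf e_{u^*}$ is the unit vector at $u^*$. Then
$$B(q,p_1)=-\sum_j\ln(Nq_j)\le Nk\ln4.$$
The second-moment terms in (9) and (10) cancel. Dividing by $S$ yields
$$4^k\big(g_{u^*,k}(I)-f_{v,k}(I)\big)\le1+\frac{k+1}{12}+3k(96k+624)\ln4\le1000(k+1)^2.\tag{11}$$

*The value of the child.* For each $j\le k$, the interval $I$ is a union of aligned intervals of length $\Delta_{h-1,j}$. Put $e_j=4^j\big(r_i(I)-g_{u^*,j}(I)\big)$. The induction hypothesis and (2) give
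$$e_0\le\phi_{h-1}(k),\qquad e_j\le e_{j-1}+\tfrac32\phi_{h-1}(k)\quad(1\le j\le k).$$
Combining this with (11),
$$4^k\big(r_i(I)-f_{v,k}(I)\big)\le\tfrac32(k+1)\phi_{h-1}(k)+1000(k+1)^2\le\phi_h(k).\qquad∎$$

## Appendix D: Proof of Lemma 4

The play can be generated from independent uniform labels $\Gamma_{h,t}$. Set $\gamma_{h,t}=\Gamma_{h,\tau}$, where $\tau\le t$ is the latest time at which a height-$h$ group was entered. This time is determined by the player's labels up to time $t$.

Fix an $(h+1)$-block $J$. Let $t_0$ be the first step of the preceding block, or $t_0=1$ if there is none. On the event $E_J$, we have $\tau\ge t_0$ for every $t\in J$.

*Height $h=1$.* Fix $t\in J$. Let $\mathbb P_0$ be the law obtained by replacing the terms $X_{i_s,s}$, for $t_0\le s<t$, with fair coins. Under $\mathbb P_0$, the player's labels up to time $t$ are independent of $\Gamma_{1,t_0},\dots,\Gamma_{1,t}$. Since $N\ge2$,
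$$\mathbb E_0\Big[\mathbb I(E_J)\Big(\mathbb I(\ell_{1,t}\ne\gamma_{1,t})-\tfrac12\Big)\Big]\ge0.$$

Fewer than $2n^2$ coins were replaced, and each contributes at most $4\epsilon^2$ to the relative entropy of $\mathbb P$ with respect to $\mathbb P_0$. By Pinsker's inequality, the total variation distance is at most $2n\epsilon=2\theta$. The variable inside the expectation lies in $[-\frac12,\frac12]$, so
$$\mathbb P(\ell_{1,t}\ne\gamma_{1,t})\ge\tfrac12\mathbb P(E_J)-2\theta.$$
Averaging over $t$ gives $\rho_1\ge Q_1/2-2\theta$.

*Height $h\ge2$.* Fix an $h$-block $I\subseteq J$ with first step $t$. Let $C$ be the event that $b_{h,s}=0$ for all $t_0\le s<t$. It involves fewer than $2n$ blocks, so $\mathbb P(C)\ge1-2\theta$.

Given $C$, the rewards in $[t_0,t)$ do not involve $\gamma_h$. The player's labels up to time $t$ are then independent of $\Gamma_{h,t_0},\dots,\Gamma_{h,t}$. Consequently,
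$$\mathbb P(\ell_{h,t}\ne\gamma_{h,t})\ge\tfrac12\mathbb P(E_J\cap C)\ge\tfrac12\mathbb P(E_J)-\theta.$$

Let $F_I$ be the event that $\ell_{h,t}\ne\gamma_{h,t}$ and $I$ is not broken. On $F_I$, the player stays in an unmarked child throughout $I$, so the height-$h$ term of its reward is zero there. Flip the height-$h$ burst indicator of $I$ while keeping all other randomness fixed. If $F_I$ held, the observations and the play are unchanged, and $F_I$ still holds. Thus $F_I$ is independent of that indicator, and
$$\frac1{\epsilon|I|}\sum_{s\in I}\mathbb E\big[b_{h,s}\,\mathbb I(\ell_{h,s}\ne\gamma_{h,s})\big]\ge\mathbb P(F_I)\ge\tfrac12\mathbb P(E_J)-\theta-\mathbb P(I\text{ is broken}).$$

The average of $\mathbb P(I\text{ is broken})$ over all $h$-blocks is at most $Q_{h-1}$. Indeed, $Q_{h-1}$ is the same average with the last block's probability replaced by $1$. Averaging over $I$ gives $\rho_h\ge Q_h/2-\theta-Q_{h-1}$. ∎
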